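# Sharp Asymptotics for the Price of Behavioral Anarchy in Terms of Attack Graph Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study defenders who protect assets on an attack graph while perceiving probabilities through Prelec's weighting function. An investment $x$ on an edge lowers its attack success probability to $e^{-x}$. The Price of Behavioral Anarchy of this game is known to be at most $e^B$, where $B$ is the total budget. We write its worst-case value over graphs of depth at most $d\ge2$ as $e^{B-\Gamma}$ and determine $\Gamma$. For fixed weighting parameters and budgets bounded away from zero, our formula is always correct up to constant factors. It is correct up to a factor $1+o(1)$ when the depth or the smallest budget $b$ grows, uniformly in the number of defenders. For fixed $d\ge3$, a common parameter $\alpha<1$ and large $b$, the worst-case price itself is $\Theta\big(b^{-1}\exp(B-b/d-(d-1)(b/d)^\alpha)\big)$. The matching examples are trees with a unique equilibrium.

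## 1 Introduction

An intruder usually reaches a valuable asset by compromising several others first. Attack graphs record these routes, and they give rise to games in which the owners of different assets divide their security budgets among the edges [2]. People making such decisions tend to distort probabilities [3, 4], and experiments have found this effect in network defense [5].

Abdallah, Naghizadeh, Hota, Cason, Bagchi and Sundaram [1] incorporated probability weighting into these games. Their *Price of Behavioral Anarchy* (PoBA) compares the true cost of the worst pure Nash equilibrium (PNE) with the cost achieved by an unbiased planner. For edge probabilities $e^{-x}$ and total budget $B$, they proved $\mathrm{PoBA}\le e^B$, and they approached this value on long paths with many defenders [1, Propositions 5 and 6]. As they note in Remark 5, the bound ignores the network, the number of defenders and the strength of their bias.

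Later work examines the model through experiments and case studies [6, 7], or studies quantal response in a different game [8]. Equilibrium inefficiency has also been studied for unbiased shortest path interdictors [9]. To our knowledge, $e^B$ has remained the best general bound for the game of [1].

In this paper, we determine how the worst case depends on the individual budgets, the weighting parameters and the depth $d$ (the number of edges in a longest attack path). We keep the edge probabilities $e^{-x}$ of [1, Proposition 5] and write the worst-case PoBA as $e^{B-\Gamma}$. The known upper bound says that $\Gamma\ge0$. We extend it as follows.

- We give explicit positive lower bounds on $\Gamma$ for all positive budgets and all $d\ge2$ (Proposition 1).
- For fixed weighting parameters and budgets bounded away from zero, we determine $\Gamma$ up to constant factors. The factor is $1+o(1)$ when $d$ or the smallest budget grows, at any relative rate (Theorem 1). The formula has four regimes (Corollary 1).
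- For fixed $d\ge3$, a common parameter $\alpha<1$ and large budgets, we determine the worst-case PoBA itself up to a constant factor (Theorem 2).

The upper bounds allow arbitrary directed graphs, any number of assets per defender and arbitrary losses. Section 2 describes the game. Section 3 analyzes one defender's best response, and Section 4 proves the inefficiency bounds. Section 5 works out the case $\alpha=1/2$.

## 2 The Behavioral Security Game Framework

### 2.1 Attack Graph and Defenders

We use the model of [1]. Let $G=(V,\mathcal E)$ be a finite directed graph in which every node is reachable from a source $v_s$. Let $\mathcal P_v$ be the set of simple directed paths from $v_s$ to $v$. The *depth* of $G$ is the largest number of edges in any such path. Throughout, $d\ge2$ is an integer upper bound on the depth, and $m=d-1$.

There are $K\ge1$ defenders. Defender $D_k$ has a budget $B_k>0$, a parameter $\alpha_k\in(0,1]$, and assets $V_k\subseteq V\setminus\{v_s\}$ with losses $L_v\ge0$, not all zero. She chooses a vector in $\mathbb R_{\ge0}^{\mathcal E}$ whose entries sum to at most $B_k$. We write $x$ for the sum of the defenders' vectors, and $B=\sum_kB_k$.

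### 2.2 True and Perceived Costs

An attack along edge $e$ succeeds with probability $\exp(-x_e)$. Defender $D_k$ applies the Prelec function $p\mapsto\exp(-(-\ln p)^{\alpha_k})$ to each edge probability. Define the true distance and her perceived distance by

$$T_v(x)=\min_{P\in\mathcal P_v}\sum_{e\in P}x_e,\qquad H_v(x)=\min_{P\in\mathcal P_v}\sum_{e\in P}x_e^{\alpha_k}.$$

Her true and perceived costs are

$$\hat C_k(x)=\sum_{v\in V_k}L_ve^{-T_v(x)},\qquad C_k(x)=\sum_{v\in V_k}L_ve^{-H_v(x)}.$$

At a PNE, each defender minimizes $C_k$ given the other investments. A PNE always exists [1, Proposition 4].

### 2.3 Worst-Case Inefficiency

The PoBA is the supremum of $\sum_k\hat C_k(x)/\sum_k\hat C_k(x^*)$ over equilibria $x$ and vectors $x^*\ge0$ of total at most $B$. For a given list $(\alpha_k,B_k)_{k\le K}$, let $W_d$ be the supremum of the PoBA over all graphs of depth at most $d$, all asset sets and all losses. Set

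$$\Gamma=B-\ln W_d .$$

Call a number $\Delta$ *guaranteed* for $D_k$ if, in each of these games,

$$\hat C_k(x)\le e^{B-\Delta}\hat C_k(x^*)$$

for every PNE $x$ and every such $x^*$. Every $\Delta\le0$ is guaranteed, since $T_v(x^*)\le B$. Summing over defenders shows that

$$\Gamma\ge\min_k\Delta_k\quad\text{whenever each $\Delta_k$ is guaranteed for $D_k$.}\tag{1}$$

## 3 Properties of a Single Defender's Best Response

Fix a defender $D_k$. Write $b=B_k$ and $\alpha=\alpha_k$, and set $L_v=0$ outside $V_k$. In this section $\alpha<1$, and we put $q=1/(1-\alpha)$. Distances without an argument are evaluated at $x$. Let $\mu_v=L_ve^{-H_v}$, and write $L(Q)$ and $\mu(Q)$ for sums over a node set $Q$.

For an edge $e$, let $A=A_e$ be the set of nodes $v$ such that every path in $\mathcal P_v$ uses $e$. Let $A^c=V\setminus A$ and $t=x_e$. Hölder's inequality on a path attaining $T_v$, followed by the weighted AM–GM inequality, gives

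$$H_v\le d^{1-\alpha}T_v^\alpha\le T_v+(1-\alpha)d.\tag{2}$$

Treating $e$ separately gives

$$T_v\ge t,\qquad H_v\le t^\alpha+m^{1-\alpha}(T_v-t)^\alpha\qquad(v\in A).\tag{3}$$

### 3.1 Comparison with the Planner

We first reduce the comparison with the planner to one inequality per edge. The proof uses the level-set count familiar from max-flow min-cut duality.

**Lemma 1.** *Let $0<\Delta\le B/2$ and $\lambda=e^{B-2\Delta}-1$. Then $\Delta$ is guaranteed if, at every PNE and for every edge,*

$$\sum_{v\in A}L_v\big(e^{-T_v}-e^{-\Delta}\big)\le\lambda L(A^c).\tag{4}$$

*Proof.* Write $T^*_v=T_v(x^*)$ and $T^*=\max_vT_v^*$. If $T^*\le B-\Delta$, then $e^{B-\Delta}\hat C_k(x^*)\ge L(V)\ge\hat C_k(x)$. So assume $T^*>B-\Delta\ge\Delta$.

For $y\ge0$, let $n(y)$ count the edges $(v,w)$ with $T_v^*\le y<T_w^*$. Since $T^*_w-T^*_v\le x^*_{(v,w)}$, we have $\int_0^\infty n(y)\,dy\le B$. Every path from the source to a node with $T_v^*>y$ contains a counted edge. In particular, $n\ge1$ on $[0,T^*)$.

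If $n\ge2$ throughout $[0,\Delta)$, the integral would be at least $T^*+\Delta>B$. Hence, for some $y<\Delta$, exactly one edge $e$ is counted. Every node outside $A=A_e$ then has $T_v^*\le y<\Delta$. Using (4),

$$e^{B-\Delta}\hat C_k(x^*)\ge e^{-\Delta}L(A)+(1+\lambda)L(A^c)\ge\sum_{v\in A}L_ve^{-T_v}+L(A^c)\ge\hat C_k(x).\qquad\blacksquare$$

### 3.2 Necessary Conditions for a Best Response

The next conditions hold regardless of how the other defenders invest.

**Lemma 2.** *At a PNE, consider an edge $e$ with $\mu(A)>0$. Then $t>0$. Put $R=bt^{\alpha-1}$ and $\rho=\mu(V)/\mu(A)$. There are numbers $U_v$ such that*

$$R\mu(A)\le\sum_v\mu_vU_v,\qquad 0\le U_v\le\min\{H_v,\ d(\rho^qt)^\alpha\}.\tag{5}$$

*Consequently,*

$$\sum_{v\in A}\mu_v(R-H_v)\le L(A^c),\tag{6}$$

$$t\ge\rho^{-q}\,b/d.\tag{7}$$

*Proof.* Let $u\le x$ be the defender's own vector. Consider the feasible deviation $(1-\delta)u+\delta b\mathbf 1_e$ as $\delta\downarrow0$.

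If $t=0$, the new perceived distance to $v$ is at least $(1-\delta)^\alpha H_v+(\delta b)^\alpha\mathbf 1_A(v)$. Her cost then changes by at most $-\mu(A)(\delta b)^\alpha+o(\delta^\alpha)<0$, which is impossible. Thus $t>0$.

Every edge altered by the deviation now has positive investment. The perceived length of a path $P$ therefore has derivative

$$\alpha\Big(R\,\mathbf 1[e\in P]-\sum_{f\in P:\,u_f>0}u_fx_f^{\alpha-1}\Big)$$

at $\delta=0$. Let $U_v$ be the largest value of the sum in this expression over paths attaining $H_v$. The right derivative of $H_v$ is at least $\alpha(R\mathbf 1_A(v)-U_v)$. The right derivative of $C_k$ is nonnegative, so $R\mu(A)\le\sum_v\mu_vU_v$. Also $U_v\le H_v$, because $u\le x$.

Next take $f\ne e$ with $u_f>0$, and move an amount $\delta$ from $f$ to $e$. The right derivative of $H_v$ is at least $\alpha(t^{\alpha-1}\mathbf 1_A(v)-x_f^{\alpha-1})$. Hence $t^{\alpha-1}\mu(A)\le x_f^{\alpha-1}\mu(V)$, that is, $x_f\le\rho^qt$. This last bound also holds for $f=e$. Thus $U_v\le d(\rho^qt)^\alpha$, proving (5).

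Inequality (6) follows from $U_v\le H_v$ and $\mu_vH_v\le L_v$. The other bound on $U_v$ gives $bt^{\alpha-1}\le d\rho^{1+q\alpha}t^\alpha$. Since $1+q\alpha=q$, this is (7). $\blacksquare$

These conditions give two ways to verify (4).

**Lemma 3.** *Let $\Delta$ and $\lambda$ be as in Lemma 1. At a PNE, (4) holds if $\mu(A)=0$ or $t\ge\Delta$. Otherwise, each of the following conditions is sufficient.*

*(i) For some $\nu\in[0,\lambda]$ and all $v\in A$,*

$$e^{-T_v}-e^{-\Delta}\le\nu e^{-H_v}(R-H_v).\tag{8}$$

*(ii) For some $\eta>0$, we have $\rho\ge1+\eta$ and $e^{-T_v}-e^{-\Delta}\le\eta\lambda e^{-H_v}$ for all $v\in A$.*

*Proof.* If $\mu(A)=0$ or $t\ge\Delta$, the left side of (4) is nonpositive. For (i), multiply (8) by $L_v$, sum, and apply (6). For (ii), the left side of (4) is at most $\eta\lambda\mu(A)\le\lambda\mu(A^c)\le\lambda L(A^c)$. $\blacksquare$

Inequality (8) is automatic when $T_v\ge\Delta$ and $H_v\le R$. We will therefore check it only for nodes with $T_v<\Delta$ or $H_v>R$. For the latter nodes, $(H_v-R)e^{-H_v}\le e^{-R}$, so it suffices to show

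$$e^{-\Delta}-e^{-T_v}\ge\nu e^{-R}.\tag{9}$$

### 3.3 Prescribing Investments on Trees

For the lower bounds on the PoBA, we choose the investments first and then find losses that produce them.

**Lemma 4.** *Consider a tree of depth at most $d$, directed away from $v_s$, with positive investments $x$ summing to $b$. Write $x_v$ for the investment on the edge entering $v$. Suppose that*

$$\mu_v:=x_v^{1-\alpha}-\sum_{w\text{ a child of }v}x_w^{1-\alpha}\ge0\qquad(v\ne v_s),$$

*and give $D_k$ the losses $L_v=\mu_ve^{H_v(x)}$. Then $x$ is her unique optimal investment when she acts alone. Moreover, for every edge $e$,*

$$\Gamma\le\ln\frac{L(A_e)+e^BL(A_e^c)}{\hat C_k(x)}.\tag{10}$$

*Proof.* The values $\mu_w$ in the subtree rooted at $v$ sum to $x_v^{1-\alpha}$. Thus $\partial C_k/\partial x_v=-\alpha$ for every $v\ne v_s$. Each function $e^{-H_v}$ is strictly convex in the investments on the path to $v$. Every edge lies on a path to a leaf, and every leaf has positive loss, so $C_k$ is strictly convex. Hence $x$ is its unique minimizer under the budget constraint.

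As in [1, Proposition 6], we give the other defenders assets of little value. Each receives one new leaf, attached directly to $v_s$, with loss $\xi>0$. Her only best response is to spend everything on her own edge. The resulting game has a unique PNE, in which $D_k$ plays $x$. By putting $B$ on $e$, the planner achieves cost at most $e^{-B}L(A_e)+L(A_e^c)+(K-1)\xi$. Letting $\xi\downarrow0$ proves (10). $\blacksquare$

If the tree is a single edge, the same construction works for every $\alpha_k\in(0,1]$. It gives

$$\Gamma\le\min_kB_k.\tag{11}$$

## 4 Inefficiency of Multi-Defender Games

### 4.1 Explicit Bounds

We begin with bounds that require no limiting regime. Together with (1), they show that $W_d<e^B$ for every $d$.

**Proposition 1.** *Consider a defender with budget $b>0$ and parameter $\alpha$. If $\alpha=1$, then $b$ is guaranteed. If $\alpha<1$ and $\eta>0$, then both*

$$\min\{d^{-(1-\alpha)/\alpha},\,(b/4)^q\}\qquad\text{and}\qquad\min\Big\{\frac{b}{(1+\eta)^qd},\ \frac B2-\frac12\ln\Big(1+\frac{e^{(1-\alpha)d}}\eta\Big)\Big\}$$

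*are guaranteed.*

*Proof.* If $\alpha=1$, the defender minimizes her true cost. By playing $(b/B)x^*$, she makes the distance to each $v$ at least $(b/B)T_v(x^*)\ge T_v(x^*)-(B-b)$. This proves the first claim.

For $\alpha<1$, we use Lemmas 1 and 3, and may assume $\mu(A)>0$ and $t<\Delta$.

Let $\Delta$ be the first minimum. Then $\Delta\le\min\{1,b/4\}$ and $R>b\Delta^{\alpha-1}\ge4$. Take $\nu=\Delta$, which satisfies $\nu\le B-2\Delta\le\lambda$. If $T_v<\Delta$, then $H_v\le1$ by (2). The left side of (8) is then at most $\Delta$, and the right side is at least $3\Delta/e$. If $H_v>R$, then (2) gives $T_v\ge2\Delta$. Hence $e^{-\Delta}-e^{-T_v}\ge\Delta e^{-2}$, which implies (9).

Now let $\Delta$ be the second minimum, which we may assume is positive. From $t<\Delta$ and (7) we get $\rho>1+\eta$. By (2), $e^{-T_v}\le e^{(1-\alpha)d}e^{-H_v}\le\eta\lambda e^{-H_v}$. Lemma 3(ii) applies. $\blacksquare$

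### 4.2 The Formula for $\Gamma$

For $\alpha<1$, put $\sigma=(1-\alpha)(2-\alpha)/\alpha$ and $[y]_+=\max\{y,0\}$. Define

$$F_\alpha(b,d)=\min_{b/d\le t\le b,\ z\ge0}\Big\{t+z+\big[(b-t)t^{\alpha-1}-m^{1-\alpha}z^\alpha\big]_+\Big\},\tag{12}$$

$$S_\alpha(B,d)=\frac{(B+\sigma\ln d)^{1/\alpha}}{d^{(1-\alpha)/\alpha}},\qquad\Phi_\alpha(b,B,d)=\min\{F_\alpha(b,d),\,S_\alpha(B,d)\}.$$

For $\alpha=1$, set $\Phi_1(b,B,d)=b$. We omit subscripts and arguments when they are clear.

The two terms describe two ways of diverting a budget. In $F$, the defender spends $t$ on an edge that protects all her assets, and $z$ on the rest of the route to one of them. The remainder goes toward another asset behind the same edge. In $S$, she regards her main assets as safe and spends the remainder on a nearly worthless asset elsewhere.

**Lemma 5.** *For $\alpha<1$ and $0<\theta\le1$,*

$$b/d\le F(b,d)\le\min\{b,\ b/d+m(b/d)^\alpha,\ 2bm^{\alpha-1}\},\tag{13}$$

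$$\theta F(b,d)\le F(\theta b,d)\le F(b,d).\tag{14}$$

*Proof.* The lower bound in (13) follows from $t\ge b/d$. For the upper bounds, take $(t,z)$ to be $(b,0)$, $(b/d,0)$ and $(bm^{\alpha-1},bm^{\alpha-1})$. For (14), scaling $(b,t,z)$ by $\theta$ is a bijection between the feasible sets. It multiplies $t+z$ by $\theta$ and the bracket by $\theta^\alpha\in[\theta,1]$. $\blacksquare$

### 4.3 A Sharp Upper Bound on the PoBA

The next two propositions concern the limit $b+d\to\infty$, with $\alpha<1$ fixed and $B\ge b\ge b_0$ for a fixed $b_0>0$. To obtain uniform estimates, it suffices to prove them along a subsequence of any such sequence. We may therefore assume that either $d$ is constant and $b\to\infty$, or $d\to\infty$. In both cases,

$$Z:=B+\sigma\ln d\to\infty,\qquad d^{1-\alpha}S^\alpha=Z,\qquad S^{2-\alpha}d^\sigma=Z^{(2-\alpha)/\alpha}.\tag{15}$$

In these two proofs, estimates are asserted for sufficiently late terms of the sequence. The letters $c$ and $C$ denote positive constants that do not vary along it.

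**Proposition 2.** *Fix $\alpha\in(0,1)$, $b_0>0$ and $\epsilon\in(0,1/2)$. If $b\ge b_0$ and $b+d$ exceeds a threshold depending only on these three numbers, then $(1-2\epsilon)\Phi_\alpha(b,B,d)$ is guaranteed for a defender with parameter $\alpha$ and budget $b$.*

*Proof.* Put $\theta=1-\epsilon$, $\Delta'=\theta\Phi$ and $\Delta=(1-2\epsilon)\Phi$.

*Step 1: estimates for $\lambda$.* By (13), $\Phi\le(1/2+o(1))b$ if $d$ is constant, and $\Phi=o(b)$ if $d\to\infty$. Hence $2\Delta\le\theta b$ and $B-2\Delta\ge\epsilon B\ge\epsilon b_0$. In particular, $\lambda\ge ce^{B-2\Delta}$.

Let $g=\min\{d,\ d^{1-\alpha}\Delta^\alpha\}$. We claim that

$$g+2\Delta-B\le\sigma\ln d-cZ.$$

For constant $d$, the left side is at most $d-\epsilon B$, and $Z\sim B$. For $d\to\infty$, use $g\le(1-2\epsilon)^\alpha Z$, $\Delta=o(Z)$ and $B=Z-\sigma\ln d$. This proves the claim, so $e^g/\lambda\le Cd^\sigma e^{-cZ}$.

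Now $\Delta^{2-\alpha}d^\sigma\le Z^{(2-\alpha)/\alpha}$ by (15). When $d<b$, we also have $\Delta d^\sigma\le Z^{1+\sigma}$. Therefore

$$\Delta^{2-\alpha}e^g=o(\lambda),\qquad\text{and}\qquad\Delta e^g=o(\lambda)\ \text{ when }d<b.\tag{16}$$

Fix a PNE and an edge with $\mu(A)>0$ and $t<\Delta$. If $T_v<\Delta$, then (2) and $1-e^{-y}\le y$ give

$$H_v-T_v\le g,\qquad e^{-T_v}-e^{-\Delta}\le\Delta e^{H_v-T_v}e^{-H_v}.\tag{17}$$

*Step 2: the case $t<\theta b/d$ and $d<b$.* By (7), $\rho>\theta^{\alpha-1}$. Equations (16) and (17) show that Lemma 3(ii) applies with $\eta=\theta^{\alpha-1}-1$.

*Step 3: a distance inequality in the remaining cases.* We show that

$$T_v+[\theta R-H_v]_+\ge\Delta'\qquad(v\in A).\tag{18}$$

Suppose first that $t\ge\theta b/d$. Since $t<\Delta\le\theta b$, the pair $(t,T_v-t)$ is feasible for $F(\theta b,d)$. By (3) and (14), the left side of (18) is at least $F(\theta b,d)\ge\Delta'$.

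Suppose instead that $t<\theta b/d$ and $d\ge b$. Then we are in the case $d\to\infty$, so $\Phi=o(b)$. Also $\theta R\ge d^{1-\alpha}(\theta b)^\alpha$. If $T_v<\Delta'$, then (2) gives

$$\theta R-H_v\ge d^{1-\alpha}\big((\theta b)^\alpha-\Phi^\alpha\big)\ge b/2\ge\Delta'.$$

If $T_v\ge\Delta'$, then (18) is immediate.

*Step 4: the multiplier.* We apply Lemma 3(i) with

$$\nu=\frac{\Delta}{\epsilon R}\exp\big(\min\{g,\ \theta R-\Delta'\}\big).$$

Since $R\ge b_0\Delta^{\alpha-1}$, (16) gives $\nu\le\lambda$.

If $v\in A$ has $T_v<\Delta$, then (18) yields $\theta R-H_v\ge\Delta'-T_v>0$. Thus $H_v-T_v\le\theta R-\Delta'$ and $R-H_v\ge\epsilon R$. Together with (17), these inequalities prove (8).

If $v\in A$ has $H_v>R$, then $T_v\ge\Delta'$ by (18). Consequently,

$$e^{-\Delta}-e^{-T_v}\ge\epsilon\Phi e^{-\Delta'},\qquad\nu e^{-R}\le\Phi e^{-\Delta'}\frac{e^{-\epsilon R}}{\epsilon R}.$$

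By (13), $R\ge b\Phi^{\alpha-1}\ge2^{\alpha-1}b^\alpha m^{(1-\alpha)^2}\to\infty$. Hence (9) holds.

All estimates are independent of the game, the equilibrium and the edge. Lemma 1 completes the proof. $\blacksquare$

### 4.4 Tightness

We now construct trees that match Proposition 2.

**Proposition 3.** *Fix $\alpha\in(0,1)$ and $b_0>0$. If some defender has parameter $\alpha$ and budget $b\ge b_0$, then $\Gamma\le(1+o(1))\Phi_\alpha(b,B,d)$ as $b+d\to\infty$, uniformly in the other defenders.*

*Proof.* Each tree has an edge $e=(v_s,a)$, to which we apply (10). The losses are those of Lemma 4.

*Case 1: $d$ is constant.* Put $\tau=b/d$. Take a path of $d$ edges, with investment $\tau+m$ on $e$ and $\tau-1$ on each other edge. Only $a$ and the last node $w$ have positive loss. We have

$$\mu_a=(\tau+m)^{1-\alpha}-(\tau-1)^{1-\alpha}\ge c\tau^{-\alpha},\qquad\mu_w\le\tau^{1-\alpha}.$$

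Thus $L_w/L_a\le C\tau e^{m\tau^\alpha}$. Since $\hat C_k(x)\ge L_ae^{-\tau-m}$, we obtain

$$\Gamma\le\tau+m\tau^\alpha+\ln\tau+O(1).\tag{19}$$

For large $b$ we have $S\ge b\ge F\ge\tau$, so the claim follows.

*Case 2: $d\to\infty$ and $F\le S$.* Fix $\epsilon\in(0,1)$, and let $(t_0,z_0)$ attain (12). Write

$$r=(b-t_0)t_0^{\alpha-1},\qquad\beta=[r-m^{1-\alpha}z_0^\alpha]_+,\qquad t=t_0+\epsilon F,\qquad z=z_0+\epsilon F.$$

Then $t\ge(1+\epsilon)t_0$ and $t,z\in[\epsilon F,2F]$. By (13), $t+z=o(b)$. Define

$$y_1=\frac zm,\qquad\bar y=(t^{1-\alpha}-y_1^{1-\alpha})^q,\qquad j=\Big\lceil\frac{b-t-z}{\bar y}\Big\rceil,\qquad y_2=\frac{b-t-z}j.$$

Here $y_1=o(t)$ and $b/t\to\infty$. Hence $\bar y\sim t$, $j\sim b/t$ and $y_2\sim t$. Since $b/t\le d/(1+\epsilon)$, we have $j\le m$.

Invest $t$ on $e$ and attach two paths to $a$. The first has $m$ edges with investment $y_1$ each, and the second has $j$ edges with investment $y_2$ each. The total is $b$, and $y_2\le\bar y$ ensures $\mu_a\ge0$. Let $L_1$ and $L_2$ be the losses at the two leaves.

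We have $jy_2^\alpha\sim bt^{\alpha-1}$ and $r\sim bt_0^{\alpha-1}$, so $jy_2^\alpha\le(1-c)r$. Also $y_2/y_1\le Cd$. Therefore

$$\frac{L_2}{L_1}=\Big(\frac{y_2}{y_1}\Big)^{1-\alpha}\exp\big(jy_2^\alpha-m^{1-\alpha}z^\alpha\big)\le Cd\,e^{\beta-cr}.$$

By (13), $r\ge(b-F)F^{\alpha-1}\ge cd^{(1-\alpha)^2}$. It follows that $Cde^{-cr}\le\epsilon b_0/d\le\epsilon F$. Finally, $\hat C_k(x)\ge(L_a+L_1)e^{-t-z}$, and (10) gives

$$\Gamma\le t+z+\ln(1+\epsilon Fe^\beta)\le t+z+\beta+\epsilon F=(1+3\epsilon)F.$$

*Case 3: $d\to\infty$ and $S\le F$.* Fix $\epsilon>0$ with $\epsilon^{1-\alpha}\le1/8$, and put

$$z=(1+\epsilon)S,\qquad n=\lfloor(\epsilon m)^{1-\alpha}\rfloor,\qquad t=n^qz/m.$$

Then $t\le\epsilon z$ and $t\sim\epsilon z$. Invest $t$ on $e$. Attach $n$ paths of $m$ edges to $a$, with investment $z/m$ on each edge. This makes $\mu_a=0$.

Since $S\le F\le2bm^{\alpha-1}$, we have $nz\le b/2$ and $t=o(b)$. Put the remaining amount $b-t-nz\in(0,b)$ on an edge from $v_s$ to a new leaf $w$. By (15) and $b\le Z$,

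$$L(A_e)=t^{1-\alpha}\exp\big(t^\alpha+m^{1-\alpha}z^\alpha\big)\ge t^{1-\alpha}e^{(1+c)Z},\qquad L_w\le Z^{1-\alpha}e^{Z^\alpha}=e^{o(Z)}.$$

Using $e^{B-Z}=d^{-\sigma}$ and (15) again,

$$\frac{e^BL_w}{S\,L(A_e)}\le CS^{\alpha-2}d^{-\sigma}e^{-cZ+o(Z)}=CZ^{-(2-\alpha)/\alpha}e^{-cZ+o(Z)}\to0.$$

Since $\hat C_k(x)\ge L(A_e)e^{-t-z}$, (10) yields

$$\Gamma\le t+z+\frac{e^BL_w}{L(A_e)}\le(1+\epsilon)^2S+o(S).$$

In Cases 2 and 3, $\epsilon$ can be arbitrarily small, which proves the claim. $\blacksquare$

### 4.5 The Worst-Case Price of Behavioral Anarchy

Combining the two sides gives the main result.

**Theorem 1.** *Fix $b_0>0$ and a finite set $\mathcal A\subset(0,1]$. Consider any number of defenders with $\alpha_k\in\mathcal A$ and $B_k\ge b_0$, on graphs of depth at most $d\ge2$ with edge probabilities $e^{-x}$. Let $\Phi_*=\min_k\Phi_{\alpha_k}(B_k,B,d)$. Then*

$$W_d=\exp\big(B-(1+o(1))\Phi_*\big)\qquad\text{as }d+\min_kB_k\to\infty,$$

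*uniformly in all other parameters. Moreover, there are constants $c,C>0$, depending only on $\mathcal A$ and $b_0$, such that*

$$e^{B-C\Phi_*}\le W_d\le e^{B-c\Phi_*}$$

*for all these parameter values. If every $\alpha_k=1$, then $W_d=\exp(B-\min_kB_k)$ exactly.*

*Proof.* For defenders with $\alpha_k<1$, use Propositions 2 and 3. For those with $\alpha_k=1$, use Proposition 1 and (11). Together with (1), these prove the first and last claims. They also prove the two-sided bound when $d+\min_kB_k$ exceeds some $N=N(\mathcal A,b_0)$.

In the remaining range, both $\Gamma$ and $\Phi_*$ are at most $N$, by (11) and (13). Since $d\le N$ and $B_k\ge b_0$, both are also at least a positive constant. For $\Gamma$ this follows from Proposition 1. For $\Phi_*$ it follows from (13) and the definition of $S$. $\blacksquare$

The formula simplifies away from three transition scales. We write $f\ll g$ for $f/g\to0$.

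**Corollary 1.** *Suppose that all defenders share a fixed $\alpha\in(0,1)$, and let $b=\min_kB_k\ge b_0$. As $b+d\to\infty$, the following hold.*

| Range of depth | $\Gamma$ is asymptotic to |
|---|---|
| $d\ll b^{(1-\alpha)/(2-\alpha)}$ | $b/d$ |
| $b^{(1-\alpha)/(2-\alpha)}\ll d\ll b^{1/(2-\alpha)}$ | $\frac{2-\alpha}{1-\alpha}\big((1-\alpha)b\big)^{1/(2-\alpha)}$ |
| $b^{1/(2-\alpha)}\ll d\ll b^{1/(1-\alpha)}$ | $\alpha^{-\alpha}(1-\alpha)^{\alpha-1}\,b\,d^{\alpha-1}$ |
| $b^{1/(1-\alpha)}\ll d$, with $B=O(b)$ | $(B+\sigma\ln d)^{1/\alpha}d^{-(1-\alpha)/\alpha}$ |

*Proof.* By (14), $\Phi_*=\Phi_\alpha(b,B,d)$. We first evaluate $F$. In the first range, (13) gives $F\sim b/d$.

In the second range, $t+bt^{\alpha-1}$ is minimized at the feasible point $t=((1-\alpha)b)^{1/(2-\alpha)}$, where it takes the tabulated value. Choosing $z=0$ gives the upper bound on $F$. Conversely, $m^{1-\alpha}z^\alpha\le m+z$, so a minimizer of (12) satisfies $F\ge t+bt^{\alpha-1}-F^\alpha-m$. The last two terms are $o(b^{1/(2-\alpha)})$.

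Now suppose $d\gg b^{1/(2-\alpha)}$, and put $\gamma=\alpha^{-\alpha}(1-\alpha)^{\alpha-1}bm^{\alpha-1}$. The pair $(t,z)=((1-\alpha)\gamma,\alpha\gamma)$ is eventually feasible and makes the bracket vanish. Thus $F\le\gamma$. At a minimizer, both $t$ and the bracket are at most $F$, so

$$m^{1-\alpha}t^{1-\alpha}z^\alpha\ge b-F-F^{2-\alpha}=(1-o(1))b.$$

Weighted AM–GM gives $F\ge t+z\ge(1-o(1))\gamma$.

It remains to compare $F$ with $S$. By (13), $S/F\ge c(b/d^{1-\alpha})^{(1-\alpha)/\alpha}$, which diverges in the first three ranges. In the fourth, $(S/F)^\alpha\le C(B+\sigma\ln d)b^{-\alpha}d^{-(1-\alpha)^2}\to0$. $\blacksquare$

At fixed depth, we can reduce the error in the exponent to a constant.

**Theorem 2.** *Fix $d\ge3$ and $\alpha\in(0,1)$. Suppose that all defenders have parameter $\alpha$, and let $b=\min_kB_k$. For all sufficiently large $b$,*

$$W_d=\Theta\left(\frac1b\exp\Big(B-\frac bd-(d-1)\Big(\frac bd\Big)^\alpha\Big)\right).$$

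*The threshold and the implied constants depend only on $\alpha$ and $d$.*

*Proof.* Put $\tau=b/d$ and $\Psi=\tau+m\tau^\alpha+\ln\tau$. The lower bound on $W_d$ is (19). For the upper bound, we show that $\Delta=\Psi-C_0$ is guaranteed for any defender with a large budget $b$, where $C_0\ge0$ is a constant chosen below. This suffices by (1), because $\Psi$ increases with $b$.

Since $d\ge3$, we have $B-2\Delta\ge b/4$ and $\lambda\ge e^db^2$ for large $b$. Fix a PNE and an edge with $\mu(A)>0$ and $t<\Delta$. If $\rho\ge1+b^{-2}$, then (2) and Lemma 3(ii) apply. Assume therefore that $\rho<1+b^{-2}$. By (7), $\tau-1\le t\le\Psi\le2\tau$.

Let $Q=\{v\in A:T_v<\Psi\}$. For $v\in Q$ we have $T_v-t=O(\tau^\alpha)$, so (3) gives

$$H_v\le2t^\alpha,\qquad H_v-T_v\le t^\alpha-t+m.\tag{20}$$

As $d\ge3$, it follows that $U_v\le d(\rho^qt)^\alpha-t^\alpha$ on $Q$. Substituting into (5) and dividing by $t^\alpha\mu(A)$ gives

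$$\frac{\mu(Q)}{\mu(A)}\le d\rho^q-\frac bt=\frac dt(t\rho^q-\tau)\le C\,\frac{t-\tau+2}\tau.\tag{21}$$

Also by (5),

$$\sum_{v\in A}\mu_vH_v\ge R\mu(A)-d(\rho^qt)^\alpha\mu(A^c)\ge(R-1)\mu(A).$$

Jensen's inequality now yields $L(A)=\sum_{v\in A}\mu_ve^{H_v}\ge\mu(A)e^{R-1}$. Let $f(t)=t+(b-t)t^{\alpha-1}=t+R-t^\alpha$. Combining the last bound with (20) and (21),

$$\sum_{v\in Q}L_ve^{-T_v}\le C\,\frac{t-\tau+2}\tau\,e^{-f(t)}L(A).$$

We have $f(\tau)=\tau+m\tau^\alpha$, and $1/2\le f'\le1$ on $[\tau-1,2\tau]$ for large $b$. The right side is therefore at most $C_1e^{-\Psi}L(A)$, where $C_1$ depends only on $\alpha$ and $d$. The nodes of $A\setminus Q$ contribute at most $e^{-\Psi}L(A)$. With $C_0=\ln(1+C_1)$, the left side of (4) is nonpositive, and Lemma 1 applies. $\blacksquare$

**Remark 1.** Every game used for the lower bounds has a unique PNE. Theorems 1 and 2 therefore remain true if the best equilibrium replaces the worst in the definition of the PoBA.

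**Remark 2.** Like [1, Proposition 5], our results assume that an attack on an undefended edge succeeds with probability one. If some $\alpha_k<1$, this assumption cannot be dropped.

To see this, let the edge $(v_s,a)$ have probability $e^{-h-x}$. Attach $n$ leaves of equal loss to $a$ by ordinary edges, and assign them to $D_k$. If $nh^{\alpha-1}\le(b/n)^{\alpha-1}$, investing $b/n$ on each leaf edge satisfies the first-order conditions of her convex problem. Add the other defenders as in Lemma 4 and let $\xi\downarrow0$. The supremum of the PoBA is then at least $e^{B-b/n}$ for every $n$, already at depth two.

## 5 Case Study: $\alpha=1/2$

Consider one defender with $\alpha=1/2$ and a large budget $B$. The transitions in Corollary 1 occur at depths of order $B^{1/3}$, $B^{2/3}$ and $B^2$. In the four ranges, $\Gamma$ is asymptotic to

$$\frac Bd,\qquad 3\Big(\frac B2\Big)^{2/3},\qquad\frac{2B}{\sqrt d},\qquad\frac{(B+\frac32\ln d)^2}d .$$

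In the second range, extra depth does not change the leading term.

For a numerical instance, take $B=100$ and $d=4$. The bound of [1] is $e^{100}$. Proposition 1 with $\eta=10^{-4}$ gives $W_4\le e^{75.01}$. In the other direction, apply Lemma 4 to the path with investments $(28,24,24,24)$. This gives

$$\Gamma\le28+\ln\Big(1+\frac{\sqrt{24}}{\sqrt{28}-\sqrt{24}}\,e^{3\sqrt{24}}\Big)<45.3,$$

so $W_4\ge e^{54.7}$.

## 6 Summary of Findings

For edge probabilities $e^{-x}$, fixed weighting parameters and budgets bounded away from zero, we determined asymptotically how far the logarithm of the worst-case PoBA lies below $B$. With unbiased defenders, the difference is exactly the smallest budget $b$, whatever the depth. With a common bias, fixed depth and large budgets, it falls to about $b/d$. At fixed budgets it tends to zero as the depth grows, so even a single behavioral defender can come arbitrarily close to the ratio $e^B$.

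Our constants depend on the weighting parameters. The transition as $\alpha$ approaches one while the budgets grow remains open, as does the exact value of $W_d$ for behavioral defenders at fixed parameters.
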